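# Approximating the covering-type k-violation linear program: a logarithmic ratio and a time–ratio trade-off tight under randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a nonnegative linear cost over nonnegative continuous variables, subject to all but $k$ of $m$ covering constraints. Takazawa, Mizuno and Kitahara gave a $(k+1)$-approximation algorithm for this problem. We give a deterministic polynomial-time algorithm with ratio $(1+o(1))\ln k$ as $k\to\infty$. In time $L^{O(k^\beta)}$, where $L$ is the input length and $0\le\beta<1$ is fixed, the ratio drops to $(1-\beta+o(1))\ln k$. Assuming the randomized Exponential Time Hypothesis (ETH), we prove that the coefficient $1-\beta$ is best possible for every such $\beta$.

## 1 Introduction

When the constraints of a model come from scenarios or noisy data, it is often acceptable to give up a few of them. The covering-type $k$-violation linear program (CKVLP) asks which ones to give up. With $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, it is the mixed integer program

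$$
\begin{array}{lll}
\min & \sum_{j\in N}c_jx_j\\
\text{s.t.} & \sum_{j\in N}a_{ij}x_j+b_iz_i\ge b_i & \forall i\in M,\\
& \sum_{i\in M}z_i\le k,\\
& x\ge 0,\quad z\in\{0,1\}^M,
\end{array}\tag{1}
$$

where all data are nonnegative rationals. We assume that (1) is feasible and that $1\le k<m$, since $k=0$ gives a linear program. We write $OPT$ for the optimal value and $L$ for the input length.

Qiu et al. [12] proved that CKVLP is strongly NP-hard. Takazawa, Mizuno and Kitahara [14] obtained the ratios $k+1$ and $m-k$, and showed that the natural LP relaxation has integrality gap $k+1$. The ratio $k+1$ also appears for chance-constrained covering problems in Ahmed and Xie [2] and Jiang and Xie [9]. Dinitz and Gupta [6] obtained the ratios $O(f\log f)$ and $O(\log\Delta\log f)$, where $f$ and $\Delta$ are the largest numbers of nonzeros in a row and in a column. Scaling an LP solution, as in the bicriteria algorithm of Xie and Ahmed [15], leaves at most $2k$ violated rows. This turns the latter ratio into $O(\log k\log f)$.

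In this paper we determine, under a standard complexity assumption, the leading term of the best ratio as a function of $k$. We do so for polynomial time and for a whole range of larger running times, with no assumption on sparsity. Let $\mu=\min\{k,m-k\}$.

- For every integer $1\le s\le\mu$, we give a deterministic algorithm with running time $n^s\,\mathrm{poly}(L)$ and ratio $\ln(\mu/s)+O(1+\sqrt{\ln\mu})$ (Theorem 1). The case $s=1$ improves both ratios of [14] exponentially.
- Under randomized ETH, if $\alpha+\beta<1$, then no algorithm has ratio $\alpha\ln k+O(1)$ and running time $L^{O(k^\beta)}$. For polynomial time ($\beta=0$), it is enough to assume that NP has no randomized quasi-polynomial-time algorithms (Theorem 2).
- For small $k$, we give a $(1+\varepsilon)$-approximation in time $(2/\varepsilon)^{O(k)}\mathrm{poly}(L)$, for every $0<\varepsilon\le1$ (Theorem 3).

A similar trade-off is known for set cover in terms of the number of elements [4, 5, 7]. Those lower bounds rely on integrality of the covering variables, so they do not carry over to (1).

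Our main algorithm borrows the scaling step from [14, 15], the idea of satisfying a row through a single variable from [6], sparsification by sampling as in [10], and pipage rounding from [1]. It avoids the integrality gap by guessing $OPT$ and deleting small coefficients before solving a second LP.

## 2 A logarithmic approximation algorithm

We first normalize the instance. Delete the rows with $b_i=0$. If $c_j=0$, satisfy every row with $a_{ij}>0$ for free, and delete these rows and column $j$. If at most $k$ rows remain, we are done. Otherwise, rescale so that $b_i=c_j=1$ for all $i$ and $j$. We keep the original value of $\mu$, which is still at least $\min\{k,m-k\}$.

Write $|x|=\sum_jx_j$, $a_ix=\sum_ja_{ij}x_j$ and $\mathrm{viol}(x)=\{i: a_ix<1\}$, and let $e_j$ be the $j$th unit vector. A vector $x\ge0$ is feasible if $|\mathrm{viol}(x)|\le k$. For a set $R$ of rows and a matrix $a$, let $LP(R,a)$ be

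$$
\begin{array}{lll}
\min & |x|\\
\text{s.t.} & a_ix+z_i\ge1 & \forall i\in R,\\
& \sum_{i\in R}z_i\le k,\\
& x\ge0,\quad z\in[0,1]^R.
\end{array}\tag{2}
$$

By [14], the value $OPT_{LP}$ of $LP(M,a)$ satisfies $OPT_{LP}\le OPT\le(k+1)OPT_{LP}$.

We will use the following Chernoff bound. A sum of independent random variables in $[0,c]$ with total mean $E$ is below $(1-\varepsilon)E$ with probability at most $\exp(-\varepsilon^2E/(2c))$.

Given an integer $1\le s\le\mu$, set

$$
\lambda=2+\left\lceil\sqrt{\ln\mu}\,\right\rceil,\qquad
\theta=\frac1\lambda\max\left\{1,\ \frac{s}{8\lceil\ln2\mu\rceil}\right\}.
$$

Let $B$ be an estimate of $OPT$. The algorithm satisfies rows with a coefficient of at least $\mu/B$ directly, and handles coefficients below $\theta/B$ by enumeration. Rounding the coefficients in between loses a factor of about $\ln(\mu/\theta)$.

**Algorithm 1**

**Step 1:** Find an optimal solution $(x^L,z^L)$ of $LP(M,a)$. Put $x^1=2x^L$, $R_1=\mathrm{viol}(x^1)$ and $d=|R_1|-k$. If $d\le0$, output $x^1$. Otherwise, run Steps 2–5 for every *guess*, which consists of a sequence $(j_1,\dots,j_s)\in N^s$ and a number

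$$
B\in\{(1+1/\lambda)^l\,OPT_{LP}\ :\ l=0,1,\dots,\lceil\lambda\log_2(k+1)\rceil\}.
$$

**Step 2:** Call $i\in R_1$ *cheap* if $\max_ja_{ij}\ge\mu/B$. Select $d$ cheap rows, or all of them if there are fewer than $d$. Let $x^2$ be the sum of $e_j/a_{ij}$ over the selected rows $i$, where $j$ maximizes $a_{ij}$. Put

$$
x^3=\frac{2\lambda B}{s}\sum_{l=1}^se_{j_l},\qquad R=\mathrm{viol}(x^1+x^2+x^3).
$$

If $|R|\le k$, record $x^1+x^2+x^3$ and go to the next guess.

**Step 3:** Let $\bar a_{ij}=a_{ij}$ if $a_{ij}\ge\theta/B$, and $\bar a_{ij}=0$ otherwise. If $LP(R,\bar a)$ is infeasible, go to the next guess. Otherwise, let $(\bar x,\bar z)$ be an optimal solution and put $R'=\{i\in R:\bar a_i\bar x<1/\lambda\}$.

**Step 4:** For each $j$, list the distinct positive values of $\bar a_{ij}$ $(i\in R)$ as $v_{j,1}>v_{j,2}>\cdots$, and append $0$ to the list. An *option* is a pair $o=(j,l)$ with $v_o=v_{j,l}>0$. It *serves* row $i$ if $\bar a_{ij}\ge v_o$. Define

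$$
p_o=\min\{1,\ (1+1/\lambda)\,\bar x_j\,(v_{j,l}-v_{j,l+1})\},\qquad
F(p)=\sum_{i\in R'}\ \prod_{o\text{ serves }i}(1-p_o).
$$

**Step 5:** While $p$ has two fractional coordinates $o$ and $o'$, consider the segment on which they vary in $[0,1]$ with $p_o/v_o+p_{o'}/v_{o'}$ fixed, and move to the endpoint with the smaller value of $F$. If one fractional coordinate remains, raise it to $1$. Put

$$
x^4=\lambda\bar x+\sum_{o=(j,l):\ p_o=1}\frac{e_j}{v_o},
$$

and record $x^1+x^2+x^3+x^4$.

**Step 6:** Output the cheapest recorded vector.

**Lemma 1.** *Every recorded vector is feasible. Whenever Step 5 is reached,*

$$
|x^4|\le\Big(\lambda+\Big(1+\frac1\lambda\Big)\Big(1+\ln\frac\mu\theta\Big)\Big)|\bar x|+\lambda B.
$$

*Proof.* A vector recorded in Step 2 is feasible by definition, so suppose that Step 5 is reached. Then fewer than $d$ rows are cheap, and $x^2$ satisfies all of them. Hence $\theta/B\le v_o<\mu/B$ for every option $o$.

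Consider $p$ as defined in Step 4. Fix $i\in R'$ and put $y_i=\bar a_i\bar x<1/\lambda\le1/2$. The differences $v_{j,l}-v_{j,l+1}$ over the options of column $j$ that serve $i$ add up to $\bar a_{ij}$. Since $1-\min\{1,w\}\le e^{-w}$ for $w\ge0$,

$$
\prod_{o\text{ serves }i}(1-p_o)\le e^{-(1+1/\lambda)y_i}\le e^{-y_i-y_i^2}\le1-y_i\le\bar z_i.
$$

Thus $F(p)\le k$. We also have

$$
\sum_o\frac{p_o}{v_o}\le\Big(1+\frac1\lambda\Big)\sum_j\bar x_j\sum_l\Big(1-\frac{v_{j,l+1}}{v_{j,l}}\Big)
\le\Big(1+\frac1\lambda\Big)\Big(1+\ln\frac\mu\theta\Big)|\bar x|,\tag{3}
$$

because the last term of each inner sum is $1$ and every other term is at most $\ln(v_{j,l}/v_{j,l+1})$.

Along a segment in Step 5, one coordinate increases and the other decreases. So $F$ is a polynomial of degree at most two with a nonpositive quadratic coefficient, and it attains its minimum at an endpoint. Each move therefore keeps $F\le k$, preserves the left side of (3), and makes at least one more coordinate integral. Raising the last coordinate does not increase $F$, and adds at most $B/\theta\le\lambda B$ to the left side of (3). This proves the bound on $|x^4|$.

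At the end, $F(p)$ counts the rows of $R'$ served by no chosen option. The vector $x^4$ satisfies every other row of $R'$, and $\lambda\bar x$ satisfies $R\setminus R'$. Hence at most $k$ rows are violated. □

**Lemma 2.** *We have $d\le\mu$. If $d>0$, there is a guess with $OPT\le B\le(1+1/\lambda)OPT$ for which either Step 2 records a vector, or $LP(R,\bar a)$ is feasible and $|\bar x|\le\lambda B/(\lambda-1)$.*

*Proof.* Every $i\in R_1$ has $z^L_i>1/2$. So $|R_1|\le\min\{2k,m\}$, which gives $d\le\mu$.

Since $(1+1/\lambda)^\lambda\ge2$, the grid in Step 1 contains a number $B$ in the stated range. Let $x^*$ be an optimal solution with one coordinate increased so that $|x^*|=B$. Fix a set $T\subseteq R_1$ of exactly $d$ rows satisfied by $x^*$, and put $u_i=a_ix^*-\bar a_ix^*$.

We claim that, for some sequence $(j_1,\dots,j_s)$, the vector $x^3$ satisfies every $i\in T$ with $u_i>1/\lambda$. Since $u_i\le\theta$, there is nothing to prove if $\theta=1/\lambda$. Otherwise $s/(\lambda\theta)=8\lceil\ln2\mu\rceil$. Draw $j_1,\dots,j_s$ independently from the distribution $x^*/B$. If $u_i>1/\lambda$, the sum

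$$
S_i=\sum_{l=1}^s\frac B\theta\,(a_{ij_l}-\bar a_{ij_l})
$$

has terms in $[0,1]$ and mean $su_i/\theta>s/(\lambda\theta)$. By the Chernoff bound, $S_i\ge s/(2\lambda\theta)$ except with probability at most $1/(2\mu)$. This inequality gives $a_ix^3\ge(2\lambda\theta/s)S_i\ge1$. A union bound over $T$ proves the claim.

For such a sequence, every $i\in T\cap R$ has $\bar a_ix^*\ge1-1/\lambda$. Also $|R\setminus T|\le|R_1\setminus T|=k$. So $\frac{\lambda}{\lambda-1}x^*$, together with the indicator vector of $R\setminus T$, is feasible for $LP(R,\bar a)$. □

**Theorem 1.** *For every integer $1\le s\le\mu$, Algorithm 1 runs in time $n^s\,\mathrm{poly}(L)$ and returns a feasible solution of cost at most*

$$
\Big(\ln\frac\mu s+O\big(1+\sqrt{\ln\mu}\big)\Big)OPT,
$$

*where the implied constant is absolute.*

*Proof.* There are $n^s\,\mathrm{poly}(L)$ guesses. Each takes polynomial time, since there are at most $mn$ options. If $d\le0$, the output is feasible and costs at most $2\,OPT$.

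Otherwise, take the guess of Lemma 2. Then $|x^1|\le2B$, $|x^2|\le dB/\mu\le B$ and $|x^3|=2\lambda B$. By Lemma 1 and $\lambda^2/(\lambda-1)\le\lambda+2$, the recorded vector costs at most

$$
\Big(1+\frac1\lambda\Big)\left(\frac{\lambda+1}{\lambda-1}\Big(1+\ln\frac\mu\theta\Big)+4\lambda+5\right)OPT.
$$

We have $\ln(\mu/\theta)\le\ln(\mu/s)+\ln(8\lambda\lceil\ln2\mu\rceil)$ and $\ln\mu\le\lambda^2$. So the factor is at most $\ln(\mu/s)+O(\lambda)$. □

For fixed $0\le\beta<1$, the choice $s=\min\{\mu,\lceil k^\beta\rceil\}$ gives ratio $(1-\beta+o(1))\ln k$ in time $L^{O(k^\beta)}$. If we solve instances with $k$ below an absolute constant by enumeration, the polynomial-time ratio is smaller than $k+1$ for every $k\ge1$.

## 3 A matching conditional lower bound

In this section we show that the coefficient $1-\beta$ cannot be lowered under randomized ETH. Let $\nu$ denote the number of variables plus the number of clauses of a 3SAT formula. By the sparsification lemma [8], randomized ETH implies that no bounded-error randomized algorithm decides 3SAT in time $2^{o(\nu)}$.

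A *label cover* instance consists of a bipartite graph $(U,V,E)$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

**Lemma 3** (Moshkovitz and Raz [11]). *Let $1/\gamma$ be an integer polylogarithmic in $\nu$. A 3SAT formula can be transformed in time $2^{\mathrm{polylog}\,\nu}$ into a biregular label cover instance with at most $\nu^{1+o(1)}$ vertices, polylogarithmic degrees, $|\Sigma_U|\le2^{\mathrm{polylog}\,\nu}$ and $2\le|\Sigma_V|\le\mathrm{polylog}\,\nu$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\gamma$ fraction of them.*

*Proof.* With the weaker bound $|\Sigma_V|\le2^{\mathrm{polylog}\,\nu}$, this is the theorem of [11] as stated in [4, Theorem 2.3]. For completeness, we include the standard coding argument that shrinks $\Sigma_V$.

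Start with soundness $\gamma^2/2$. Let $b\ge1$ be the bit length of a label in $\Sigma_V$, and choose a prime $q\in[2b/\gamma^2,4b/\gamma^2]$. Read the bits of such a label as the coefficients of a polynomial of degree less than $b$ over $\mathbb F_q$. Replace each $v\in V$ by copies $(v,y)$, $y\in\mathbb F_q$, with label set $\mathbb F_q$. Replace each edge $e=(u,v)$ by the edges $(u,(v,y))$, with maps $\varphi\mapsto\pi_e(\varphi)(y)$. This preserves biregularity, the size bounds and satisfiability.

Suppose that the formula is unsatisfiable, and fix a labeling of the new instance. Let $\eta_v$ be the fraction of satisfied edges at the copies of $v$. Let $\zeta_v$ be the largest fraction of old edges at $v$ that map their left labels to a common symbol. The average of $\zeta_v$ is at most $\gamma^2/2$.

Choose $y$ and two old edges at $v$ independently and uniformly. By convexity, both corresponding edges at $(v,y)$ are satisfied with probability at least $\eta_v^2$. This event requires the two projected polynomials to agree at $y$, so $\eta_v^2\le\zeta_v+b/q$. Hence the average of $\eta_v$ is at most $\gamma$. □

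We build a CKVLP instance whose columns have harmonically decreasing entries. Many such columns placed in one block of rows add up to an almost constant vector, which gains a logarithmic factor. This effect is familiar from sums of weak-type functions [13]. A labeling that satisfies all edges lets us concentrate the columns in few blocks. To prevent concentration otherwise, we tie left vertices together in random tuples, in the manner of randomized gap amplification [16].

**Parameters.** Fix rational constants $C>0$ and $0<\varepsilon<1/2$. All asymptotics below are for $\nu\to\infty$. Put

$$
\ell=\lceil\ln\nu\rceil,\qquad\Lambda=\ell^{\lceil5/\varepsilon^2\rceil},\qquad\gamma=\frac1{64\ell^4\Lambda},
$$

and apply Lemma 3. Let $\delta$ be the degree of the vertices in $U$, and let $q=|\Sigma_V|$. Put

$$
r=\delta\ell^4,\qquad P=\lceil\nu^C\rceil,\qquad D=\ell q^2rP,\qquad t=|V|D,\qquad G=t/r.
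$$

Write $[D]=\{1,\dots,D\}$. For $\rho\in[P]$, let $w_\rho=1/\max\{\rho,\ell^4\}$, and put

$$
h=\sum_{\rho=1}^Pw_\rho=(C+o(1))\ln\nu.
$$

**Random choices.** For each $g\in[G]$, draw a *tuple* $(u_{g,1},\dots,u_{g,\ell^4})$ of vertices of $U$. A *slot* of $g$ is a triple $\tau=(g,\kappa,e)$, where $e=(u_{g,\kappa},v)$ is an edge. We say that this slot *lies at* $v$. Each tuple has $r$ slots, so there are $t$ slots in total. For each slot $\tau$ and each $\rho\in[P]$, draw $\omega(\tau,\rho)\in[D]$. All draws are uniform and independent.

**Rows.** The rows are the triples $(v,\sigma,\omega)\in V\times\Sigma_V\times[D]$, each with right-hand side $1$. The $D$ rows with a given $(v,\sigma)$ form a *block*. We set $k=(q-1)t$, so that $t$ rows must be satisfied. Note that $k\le\nu^{1+C+o(1)}$.

**Columns.** For every $g\in[G]$ and $\varphi\in\Sigma_U^{\ell^4}$ there is a column $(g,\varphi)$ of cost $r$. This column *sends* each slot $\tau=(g,\kappa,e)$ lying at $v$ to the block $(v,\pi_e(\varphi_\kappa))$. Its coefficient in row $(v,\sigma,\omega)$ is

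$$
\sum_{\tau\text{ sent to }(v,\sigma)}\ \ \sum_{\rho:\ \omega(\tau,\rho)=\omega}w_\rho.
$$

The length of the instance and the time to build it are $2^{\mathrm{polylog}\,\nu}$.

For a set $W$ of blocks, call a tuple $g$ *$W$-exceptional* if some column $(g,\varphi)$ sends more than $r/\ell^2$ slots into $W$.

**Lemma 4.** *With probability $1-o(1)$, the following statements hold.*

*(a) For all $v\in V$ and $\omega\in[D]$,*

$$
\sum_{\tau\text{ lying at }v}\ \sum_{\rho:\ \omega(\tau,\rho)=\omega}w_\rho\ge(1-\varepsilon)^2h.
$$

*(b) For every $Q\subseteq[D]$ with $|Q|\le D/\Lambda$, and every choice of integers $p_\tau\in\{0\}\cup\{\ell^4,\dots,P\}$, one for each slot,*

$$
\big|\{(\tau,\rho):\rho\le p_\tau,\ \omega(\tau,\rho)\in Q\}\big|\le(1+\varepsilon^2)|Q|+\ell^{-2}\sum_\tau p_\tau.
$$

*(c) If the formula is unsatisfiable, then for every set $W$ of at most $\Lambda|V|$ blocks, fewer than $q|V|$ tuples are $W$-exceptional.*

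*Proof.* (a) The number of slots lying at $v$ is a sum of independent variables in $[0,\delta]$. By biregularity, its mean is $D\ge\delta\ell^4$. So it is at least $(1-\varepsilon)D$ except with probability $e^{-\Omega(\ell^4)}$.

Condition on tuples for which this holds. The sum in (a) then has independent terms in $[0,\ell^{-4}]$ and mean at least $(1-\varepsilon)h$. It is below $(1-\varepsilon)^2h$ with probability $e^{-\Omega(\ell^4)}$. A union bound over the $t=\nu^{O(1)}$ pairs $(v,\omega)$ proves (a).

(b) Fix the tuples, a nonempty set $Q$ and the numbers $p_\tau$. Put $S=\sum_\tau p_\tau$. The left side is a binomial variable $X$ with $S$ trials and success probability $|Q|/D$. Define $\xi$ by $e^\xi=D/(\ell^2|Q|)$. Then $\xi\ge2$ for large $\nu$, and $\mathbb E\,e^{\xi X}\le e^{S/\ell^2}$. By Markov's inequality, the inequality in (b) fails with probability at most

$$
e^{-S/\ell^2}\cdot\left(\frac{\ell^2|Q|}{D}\right)^{(1+\varepsilon^2)|Q|}.
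$$

The sum of the first factor over all choices of $(p_\tau)$ is at most $(1+Pe^{-\ell^2})^t$, which is at most $2$ for large $\nu$. The sum of the second factor over all $Q$ of size $j\le D/\Lambda$ is at most

$$
\Big(\frac{eD}{j}\Big)^j\Big(\frac{\ell^2j}{D}\Big)^{(1+\varepsilon^2)j}\le\big(e\ell^4\Lambda^{-\varepsilon^2}\big)^j\le(e/\ell)^j.
$$

The total over $j\ge1$ is $o(1)$.

(c) Fix $W$. For $u\in U$, let $\psi(u)$ be the maximum, over labels $\chi\in\Sigma_U$, of the fraction of edges $e=(u,v)$ at $u$ with $(v,\pi_e(\chi))\in W$. Let $\bar\psi$ be the average of $\psi$, and put $W_v=\{\sigma:(v,\sigma)\in W\}$. The vertices with $|W_v|>8\ell^2\Lambda$ meet at most a $1/(8\ell^2)$ fraction of the edges.

Give each $u$ its maximizing label. Give each $v$ a uniformly random label from $W_v$, or any label if $W_v$ is empty. Bounding the expected fraction of satisfied edges from both sides gives

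$$
\frac{\bar\psi-1/(8\ell^2)}{8\ell^2\Lambda}\le\gamma,\qquad\text{that is,}\qquad\bar\psi\le\frac1{4\ell^2}.
$$

If $g$ is $W$-exceptional, then $\sum_\kappa\psi(u_{g,\kappa})>\ell^2$. Since $e^y\le1+2y$ on $[0,1]$, this has probability at most $e^{-\ell^2}(1+2\bar\psi)^{\ell^4}\le e^{-\ell^2/2}$. The tuples are independent, and there are at most $2^{q|V|}$ sets $W$. So (c) fails with probability at most $(2Ge^{-\ell^2/2})^{q|V|}=o(1)$. □

**Lemma 5.** *Assume (a)–(c). If the formula is satisfiable, then $OPT\le t/((1-\varepsilon)^2h)$. Otherwise, $OPT\ge((1-\varepsilon)^2-o(1))\,t$.*

*Proof.* Suppose that a labeling satisfies all edges. For each $g$, take the column given by the labels of its tuple, and set its variable to $1/((1-\varepsilon)^2h)$. Every slot lying at $v$ is sent to the block given by the label of $v$. By (a), all $t$ rows of these blocks are satisfied. Since $Gr=t$, the cost is as claimed.

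Now suppose that the formula is unsatisfiable, and let $x$ be a feasible solution of cost $Z$. Mark exactly $t$ satisfied rows. Let $W$ be the set of blocks with more than $D/\Lambda$ marked rows. Then $|W|\le\Lambda|V|$.

*Marked rows in $W$.* The columns of one tuple have nonzero coefficients in at most $rPq$ rows altogether. By (c), the columns of $W$-exceptional tuples thus meet at most $q|V|\cdot rPq=t/\ell$ rows.

Any other column has cost $r$, and its coefficients in the blocks of $W$ add up to at most $rh/\ell^2$. So these columns alone satisfy at most $Zh/\ell^2$ rows there. Hence the blocks of $W$ contain at most $t/\ell+Zh/\ell^2$ marked rows.

*Marked rows outside $W$.* Fix a block outside $W$, and let $Q\subseteq[D]$ index its marked rows. For each slot $\tau$, let $y_\tau$ be the total $x$-value of the columns that send $\tau$ to this block. Put $Y=\sum_\tau y_\tau$. The values $Y$ of all blocks add up to $Z$, because each column has $r$ slots and cost $r$.

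For $0<u\le1$, let $p_\tau(u)$ be the number of $\rho$ with $y_\tau w_\rho\ge u$. These $\rho$ form an initial segment of $[P]$, and

$$
p_\tau(u)\in\{0\}\cup\{\ell^4,\dots,P\},\qquad p_\tau(u)\le\frac{y_\tau}u,\qquad\int_0^1p_\tau(u)\,du\le hy_\tau.
$$

Let $X(u)$ count the pairs $(\tau,\rho)$ with $\rho\le p_\tau(u)$ and $\omega(\tau,\rho)\in Q$. A satisfied row stays satisfied when each term $y_\tau w_\rho$ is capped at $1$. Therefore

$$
|Q|\le\sum_{(\tau,\rho):\ \omega(\tau,\rho)\in Q}\min\{1,y_\tau w_\rho\}=\int_0^1X(u)\,du.
$$

We bound $X(u)$ by (b) for $u\le1-\varepsilon$, and by $Y/u$ for $u>1-\varepsilon$. This gives

$$
|Q|\le(1-\varepsilon)(1+\varepsilon^2)|Q|+\frac h{\ell^2}Y+Y\ln\frac1{1-\varepsilon}.
$$

We have $1-(1-\varepsilon)(1+\varepsilon^2)\ge\varepsilon(1-\varepsilon)$, $\ln\frac1{1-\varepsilon}\le\frac\varepsilon{1-\varepsilon}$ and $h/\ell^2=o(1)$. So $|Q|\le((1-\varepsilon)^{-2}+o(1))Y$, uniformly over these blocks.

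Counting all marked rows, we obtain $t\le t/\ell+((1-\varepsilon)^{-2}+o(1))Z$. The second claim follows. □

**Theorem 2.** *Let $\alpha>0$ and $\beta\ge0$ be constants with $\alpha+\beta<1$. Under randomized ETH, no algorithm for CKVLP, even a bounded-error randomized one, has ratio $\alpha\ln k+O(1)$ and running time $L^{O(k^\beta)}$. For $\beta=0$, this holds under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.*

*Proof.* Since $\alpha+\beta<1$, there is a rational $C>0$ with $\alpha(1+C)<C$ and $\beta(1+C)<1$. Choose $\varepsilon$ small enough that some rational $\vartheta$ satisfies

$$
\frac{\alpha(1+C)}{(1-\varepsilon)^2C}<\vartheta<(1-\varepsilon)^2.
$$

Given a formula, build the instance above and run the supposed algorithm for its allotted time. Accept if it returns a feasible solution of cost at most $\vartheta t$.

We have $\ln k\le(1+C+o(1))\ln\nu$ and $h=(C+o(1))\ln\nu$. So, by Lemmas 4 and 5, this procedure decides satisfiability with bounded error for large $\nu$. Since $L\le2^{\mathrm{polylog}\,\nu}$, it takes time at most $2^{\nu^{\beta(1+C)+o(1)}}=2^{o(\nu)}$. For $\beta=0$ it takes time $2^{\mathrm{polylog}\,\nu}$. □

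## 4 Discussion

Theorems 1 and 2 agree in the leading term, but they leave the second-order term open. Our reduction is randomized and has quasi-polynomial size, so it does not establish the threshold $\ln k$ under $\mathrm P\ne\mathrm{NP}$ alone.

When $k$ is small compared with the input, the ratio can be brought close to $1$. The following algorithm repeatedly branches on badly violated rows, in the spirit of core-set algorithms [3]. We use the normalization of Section 2. For $0<\varepsilon\le1$, put $p=2+\lceil2/\varepsilon\rceil$.

**Algorithm 2**

**Step 1:** Start with $K=X=\emptyset$, and perform Step 2 for $p$ rounds on every branch.

**Step 2:** Solve $LP(M,a)$ with the added constraints $z_i=0$ $(i\in K)$ and $z_i=1$ $(i\in X)$. Abandon the branch if this LP is infeasible. Otherwise, let $H=\{i\notin X:z_i>1/p\}$. Branch over all $H'\subseteq H$ with $|X|+|H'|\le k$, adding $H'$ to $X$ and $H\setminus H'$ to $K$.

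**Step 3:** On each completed branch, average the $p$ vectors $x$ found in Step 2 and multiply the average by $(1-1/p)^{-2}$. Output the cheapest result.

**Theorem 3.** *Algorithm 2 is a $(1+\varepsilon)$-approximation algorithm for CKVLP with running time $(2/\varepsilon)^{O(k)}\mathrm{poly}(L)$. In particular, it runs in polynomial time when $\varepsilon$ is fixed and $k=O(\log L)$.*

*Proof.* Consider a completed branch and a row $i$ outside the final set $X$. This row belongs to $H$ in at most one round, because afterwards it lies in $K$. In all other rounds, $a_ix\ge1-1/p$. So the average has value at least $(1-1/p)^2$ in row $i$, and the scaled average is feasible.

Let $x^*$ be optimal, and follow the branch that always takes $H'=H\cap\mathrm{viol}(x^*)$. The vector $x^*$, together with the indicator vector of $\mathrm{viol}(x^*)$, is feasible for every LP on this branch. Hence the result costs at most $(1-1/p)^{-2}OPT\le(1+\varepsilon)OPT$.

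In every round, $|H|\le pk$. A branch is therefore determined by at most $k$ of the $p^2k$ pairs (round, position in $H$). So there are at most $(ep^2)^k$ branches, and each solves at most $p$ linear programs. □
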